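# Matching the Perfect Model in Agnostic System Identification for Monte Carlo Planning

Claude

*Autonomous unpublished manuscript*

## Abstract

The DAgger-MC algorithm has an agnostic guarantee for one-ply Monte Carlo planning, but the guarantee contains a planning error so large that the rollout policy satisfies it without any learning. This paper proves a guarantee against a stronger benchmark: the same planner equipped with a perfect model. It covers every planner that runs rollouts from the current state, including UCT, and needs only resets to the initial distribution. With $B$ model calls per planner call and effective horizon $H\le B$, the loss is $O(BH^2)$ times the *squared* Hellinger prediction error. It is therefore linear in excess log loss, where earlier bounds take a square root, and its statistical part falls as $1/N$ in the number of episodes. The coefficient $BH^2$ is shown to be optimal. For one-ply planning, the same algorithm also satisfies the original guarantee with one less factor of $H$ and no coverage coefficient.

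## 1 Introduction

A model-based reinforcement learning agent in a large environment usually has two handicaps. Its model class does not contain the true dynamics, and its planner cannot solve the model it is given. A natural goal for model learning is then to do about as well as that planner would have done with the true dynamics.

Ross and Bagnell (2012) showed that DAgger reduces agnostic system identification to no-regret learning, given a near-optimal planner and a good exploration distribution. Talvitie (2015) showed that DAgger can fail with one-ply Monte Carlo planning (Tesauro and Galperin 1996) and introduced DAgger-MC, which also trains on states reached by rollouts. His experiments compare it with the perfect-model planner, but his theorem does not. He also left open the case of tree search planners such as UCT (Kocsis and Szepesvári 2006), where collecting the right data appeared to require running the whole search in the world.

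Later work has not supplied this comparison. Hallucinated DAgger-MC (Talvitie 2017; 2018) sharpens the model error term for deterministic systems, but keeps the same planning error and coverage coefficient. Vemula et al. (2023) replace optimal planning by policy search, which must reach small disadvantage under an exploration distribution. Dann, Mansour, and Mohri (2026) train the model against an adversarial policy. These bounds are first order in prediction error, and their log loss versions involve a square root. Closest in aim is Aguilar Martín (2026), who uses a coupling to bound the cost of searching in a flawed model by the probability that the search queries a flaw. That bound is uninformative for a stochastic model that is slightly wrong everywhere.

This paper makes two changes to DAgger-MC. The first is to train on *spliced* searches, in which the planner runs some rollouts in the model and the next one in the world. The second is to give the planner a *second opinion*: its action is tested by one simulated episode, and the planner is called again if the test fails. Together they yield a loss, relative to the perfect-model planner, that is second order in Hellinger error (Theorem 2), with an optimal coefficient (Theorem 3).

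The second opinion is a damped policy improvement step in the spirit of Kakade and Langford (2002), implemented by a nested rollout (cf. Cazenave 2009). Second-order losses are known when the problem supplies curvature, as in linear-quadratic control (Mania, Tu, and Recht 2019) and KL-regularized objectives (Zhao et al. 2024; Liu 2026). Here the objective is unregularized and no action gap is assumed. Value differences have also been bounded through variance and Hellinger distance in imitation learning (Foster, Block, and Misra 2024). The new observation is that an improvement step computed in the *flawed* model cancels the first-order part of such a bound.

## 2 Preliminaries

Consider a finite MDP with initial distribution $\mu$, discount $\gamma$, and unknown next-state distributions $P_{sa}$. Let $H=1/(1-\gamma)$. The reward function $R$ is known and scaled to $[0,1]$; for other ranges, multiply the model error terms by $R_{max}-R_{min}$. Write $V^\pi$ and $Q^\pi$ for value functions, $T$ for the maximizing Bellman operator, and $J(\pi)=\mathrm E_{s\sim\mu}[V^\pi(s)]$. Hats denote the same quantities in a model $\hat P$. The model class $\mathcal M$ need not contain $P$.

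Let $d^\pi_\mu$ and $D^\pi_\mu$ be the discounted state and state-action distributions of $\pi$ in the world. They are sampled by running $\pi$ from $\mu$ and stopping with probability $1-\gamma$ at each step. Write $pf$ for the mean of a function $f$ under a distribution $p$. For every function $F$ of the state, telescoping gives

$$\mathrm E_{D^\pi_\mu}[F(s)-\gamma P_{sa}F]=(1-\gamma)\,\mu F.\tag{1}$$

Taking $F=V^{\pi'}$ and $F=\hat V^\pi$ gives the standard performance difference and simulation lemmas:

$$J(\pi')-J(\pi)=H\,\mathrm E_{D^\pi_\mu}[V^{\pi'}(s)-Q^{\pi'}(s,a)],\tag{2}$$

$$|J(\pi)-\hat J(\pi)|\le \tfrac12\gamma H^2\,\mathrm E_{D^\pi_\mu}\|P_{sa}-\hat P_{sa}\|_1.\tag{3}$$

The squared Hellinger distance is $h^2(p,p')=\sum_x(\sqrt{p(x)}-\sqrt{p'(x)})^2$. It is jointly convex, does not increase when a function is applied to the outcome, and satisfies

$$\tfrac14\|p-p'\|_1^2\le h^2(p,p')\le\min\{\|p-p'\|_1,\ \mathrm{KL}(p\|p')\}.\tag{4}$$

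Since $p'-p=2\sqrt p(\sqrt{p'}-\sqrt p)+(\sqrt{p'}-\sqrt p)^2$, the Cauchy–Schwarz inequality gives, for $|f|\le1$,

$$|p'f-pf|\le 2h(p,p')\sqrt{p(f^2)}+h^2(p,p').\tag{5}$$

A *rollout planner* receives a state $s$ and sampling access to dynamics $M$. It runs $n$ rollouts in sequence, each starting at $s$ and making $l$ transitions, and then returns an action. Its choices may depend arbitrarily on a fresh random seed and on everything seen during the call. Its *budget* is $B=nl$; shorter rollouts can be padded. The planner defines a stochastic policy $\sigma_M$, and $\sigma_P$ is the *perfect-model policy*.

UCT is a rollout planner. So is one-ply Monte Carlo, which divides its rollouts equally among first actions, continues each with a rollout policy $\pi_r$, and is greedy with respect to the average returns $\bar Q$.

### 2.1 The DAgger-MC Algorithm

At iteration $i$, DAgger-MC plans with a model $\hat P_i$. It collects data by running $\pi_r$ from pairs generated by the current policy and by an exploration distribution $\nu$. Let $\bar\pi$ be the uniform mixture of its $N$ policies, and let $c^\pi_\nu=\sup_{s,a}D^\pi_\mu(s,a)/\nu(s,a)$. Let $\bar\Gamma^{L1}_{mdl}$ be the $L_1$ error of the best model in $\mathcal M$ on the training distribution, and $\bar\Gamma^{L1}_{rgt}$ the learner's average regret.

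**Theorem 1** (Talvitie 2015). *For DAgger-MC and every policy $\pi$,*

$$J(\pi)-J(\bar\pi)\le\bar\epsilon_{mc}+4\gamma H^3c^\pi_\nu\,(\bar\Gamma^{L1}_{mdl}+\bar\Gamma^{L1}_{rgt}),$$

*where $\bar\epsilon_{mc}=\frac{4H}{N}\sum_{i}\|\bar Q_i-\hat Q_i^{\pi_r}\|_\infty+2H\|TV^{\pi_r}-V^{\pi_r}\|_\infty$.*

Note that (2) already implies

$$J(\pi)-J(\pi_r)\le H\|TV^{\pi_r}-V^{\pi_r}\|_\infty\le\tfrac12\bar\epsilon_{mc}.\tag{6}$$

So Theorem 1 cannot certify any benefit from planning, even with a perfect model. Improving its constants would not change that. The benchmark has to be replaced.

## 3 Bounding Error for Rollout Planners

Fix a model $\hat P$ and let $\sigma=\sigma_{\hat P}$. Define the normalized model values $\hat q=(1-\gamma)\hat Q^\sigma$ and $\hat v=(1-\gamma)\hat V^\sigma$. The execution policy $\hat\pi$ is given by Algorithm 1, which uses only the model.

> **Algorithm 1** Second opinion at state $s$
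>
> 1. Draw $a\sim\sigma(\cdot\mid s)$. With probability $\frac12$, return $a$.
> 2. Otherwise simulate $\sigma$ in $\hat P$ from $(s,a)$, stopping at each state-action pair with probability $1-\gamma$. Let $(x,c)$ be the last pair.
> 3. With probability $R(x,c)$, return $a$. Otherwise return a fresh draw from $\sigma(\cdot\mid s)$.

This takes at most $1+H/2$ planner calls in expectation. The test is passed with probability exactly $\hat q(s,a)$, so

$$\hat\pi(a\mid s)=\sigma(a\mid s)\Big(1+\tfrac12\big(\hat q(s,a)-\hat v(s)\big)\Big).\tag{7}$$

The key result is that $\hat\pi$ competes with every policy, up to squared distances.

**Lemma 1.** *For any policy $\pi$,*

$$J(\pi)-J(\hat\pi)\le18H^2\,\mathrm E_{s\sim d^{\hat\pi}_\mu}\big[h^2(\pi(\cdot\mid s),\sigma(\cdot\mid s))\big]+\tfrac12H^3\,\mathrm E_{D^{\hat\pi}_\mu}\big[h^2(P_{sa},\hat P_{sa})\big].$$

Both expectations are taken along the execution policy. This is why no coverage assumption on $\pi$ will be needed.

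To use the lemma with $\pi=\sigma_P$, one must bound how far model error moves the planner's output. Define the *spliced distribution* $\lambda_s$ as follows. Draw $j$ uniformly from $\{1,\dots,n\}$ and $t$ uniformly from $\{1,\dots,l\}$. Run the planner at $s$, using $\hat P$ for the first $j-1$ rollouts and $P$ for rollout $j$. Output the $t$-th state-action pair of rollout $j$. An agent standing at $s$ can sample $\lambda_s$ with no reset, because only one rollout takes place in the world.

**Lemma 2.** *For any rollout planner and state $s$,*

$$h^2(\sigma_P(\cdot\mid s),\sigma_{\hat P}(\cdot\mid s))\le16B\,\mathrm E_{(x,c)\sim\lambda_s}[h^2(P_{xc},\hat P_{xc})].$$

Now define a training distribution and a coefficient by

$$\delta=\tfrac12\mathrm E_{s\sim d_\mu^{\hat\pi}}[\lambda_s]+\tfrac14D^{\hat\pi}_\mu+\tfrac14D^{\pi_r}_\mu,\qquad C=H^2\max\{576B,\,2H\}.\tag{8}$$

The last component of $\delta$ is used only for the comparison with Theorem 1. For planners other than one-ply Monte Carlo, $\pi_r$ can be any policy. Substituting Lemma 2 into Lemma 1 gives the bound that drives the algorithm.

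**Lemma 3.** *For any rollout planner and any model,*

$$J(\sigma_P)-J(\hat\pi)\le C\,\mathrm E_{\delta}[h^2(P_{sa},\hat P_{sa})].$$

### 3.1 Proof of Lemma 1

Table 1 lists the symbols used in the argument. Variances and covariances are over $a\sim\sigma(\cdot\mid s)$ at a fixed state.

| Symbol | Meaning |
|---|---|
| $q,\ v$ | $(1-\gamma)Q^\pi$ and $(1-\gamma)V^\pi$, values of $\pi$ in the world |
| $\hat q,\ \hat v$ | normalized values of $\sigma$ in the model |
| $\Delta,\ G$ | $q-\hat q$ and $v-\hat v$, both in $[-1,1]$ |
| $u,\ \hat u,\ w$ | $\mathrm{Var}(q)$, $\mathrm{Var}(\hat q)$ and $\mathrm{Var}(\Delta)$ |
| $b$ | $\pi q-\sigma q$, a function of the state |
| $g$ | $\gamma(P_{sa}-\hat P_{sa})\hat v$ |
| $\langle\cdot\rangle$ | expectation under $D^{\hat\pi}_\mu$ |

Table 1: Symbols in the proof of Lemma 1.

*Proof of Lemma 1.* By (7), every function $f$ of the action satisfies $\hat\pi f=\sigma f+\frac12\mathrm{Cov}(\hat q,f)$. Also $2\,\mathrm{Cov}(\hat q,q)=u+\hat u-w$. So (2) gives

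$$\frac{J(\pi)-J(\hat\pi)}{H^2}=\langle v-\hat\pi q\rangle=\big\langle b-\tfrac14u\big\rangle+\tfrac14\langle w-\hat u\rangle.\tag{9}$$

The last term measures the harm from improving in a direction chosen by the flawed model. It is controlled by bounding $\langle\Delta^2-G^2\rangle$ from both sides.

For the upper bound, the two Bellman equations give $\Delta=\gamma P_{sa}G+(1-\gamma)Hg$. By convexity of the square, $\Delta^2\le\gamma P_{sa}(G^2)+Hg^2$. Applying (1) with $F=G^2\ge0$ yields

$$\langle\Delta^2-G^2\rangle\le H\langle g^2\rangle.\tag{10}$$

For the lower bound, fix a state and write

$$\hat\pi(\Delta^2)=w+(\sigma\Delta)^2+\tfrac12\mathrm{Cov}(\hat q,\Delta^2).$$

Since $\sigma\Delta=G-b$ and $|G|\le1$, we have $(\sigma\Delta)^2\ge G^2-2|b|$. Squaring is 2-Lipschitz on $[-1,1]$, so $\mathrm{Var}(\Delta^2)\le4w$. Hence $|\mathrm{Cov}(\hat q,\Delta^2)|\le2\sqrt{\hat uw}\le\hat u+w$, and

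$$\hat\pi(\Delta^2)-G^2\ge\tfrac12(w-\hat u)-2|b|.$$

Averaging and using (10) gives $\langle w-\hat u\rangle\le4\langle|b|\rangle+2H\langle g^2\rangle$. Then (9) becomes

$$\frac{J(\pi)-J(\hat\pi)}{H^2}\le\big\langle2|b|-\tfrac14u\big\rangle+\tfrac12H\langle g^2\rangle.$$

Let $e=h(\pi(\cdot\mid s),\sigma(\cdot\mid s))$. Applying (5) to $f=q-\sigma q$ gives $|b|\le2e\sqrt u+e^2$. The negative variance term now absorbs the first-order error:

$$2|b|-\tfrac14u\le\big(4e\sqrt u-\tfrac14u\big)+2e^2\le18e^2.$$

Finally, $\hat v\in[0,1]$ and (4) give $g^2\le\frac14\|P_{sa}-\hat P_{sa}\|_1^2\le h^2(P_{sa},\hat P_{sa})$. □

### 3.2 Proof of Lemma 2

The argument uses a chain rule for Hellinger distance. It is known up to the constant (Jayram 2009; Foster et al. 2024), and a proof is included for completeness.

**Lemma 4.** *Let $p$ and $p'$ be laws of a finite sequence, generated by kernels $p_t(\cdot\mid x_{<t})$ and $p'_t(\cdot\mid x_{<t})$. Then $h^2(p,p')\le4\sum_t\mathrm E_{x\sim p}[h^2(p_t,p'_t)]$.*

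*Proof.* Let $\rho_t(x_{<t})=\sum_{x_t}\sqrt{p_tp'_t}=1-\frac12h^2(p_t,p_t')$. Writing $p_{<t}$ and so on for products of kernels, define vectors indexed by sequences:

$$U_t=\sqrt{p_{<t}}\,\big(\sqrt{p_t}-\rho_t\sqrt{p'_t}\big)\sqrt{p'_{>t}},\qquad W_t=(1-\rho_t)\sqrt{p_{<t}\,p'_{\ge t}}\ \ge0.$$

The sum $\sum_t(U_t-W_t)$ telescopes to $\sqrt p-\sqrt{p'}$. Summing over $x_{>t}$ and then $x_t$ shows that $U_t$ is orthogonal to every vector of the form $F(x_{<t})\sqrt{p'_{\ge t}}$. These include $\sqrt{p'}$ and every $U_r$ with $r<t$. So $U=\sum_tU_t$ satisfies

$$\|U\|_2^2=\sum_t\mathrm E_p[1-\rho_t^2]\le\sum_t\mathrm E_p[h^2(p_t,p_t')].$$

The claim follows from

$$\tfrac12h^2(p,p')=\sqrt p\cdot(\sqrt p-\sqrt{p'})\le\sqrt p\cdot U=(\sqrt p-\sqrt{p'})\cdot U\le h(p,p')\|U\|_2.\qquad\square$$

*Proof of Lemma 2.* Since $h$ is symmetric, the expectation in Lemma 4 can be taken under either law. Fix the planner's seed and use the lemma once in each direction.

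First view the search as a sequence of $n$ rollouts, and take the expectation under $\hat P$. The squared distance between the two search laws is at most $4\sum_j\mathrm E[h_j^2]$. Here $h_j$ is the distance between the two conditional laws of rollout $j$, given $j-1$ earlier rollouts drawn from $\hat P$.

Next fix those earlier rollouts, view rollout $j$ as a sequence of $l$ next states, and take the expectation under $P$. This gives $h_j^2\le4\sum_t\mathrm E[h^2(P_{x_tc_t},\hat P_{x_tc_t})]$, where $(x_t,c_t)$ is the $t$-th pair of rollout $j$ in the world.

Averaged over the seed, the resulting $nl$ terms sum to $B\,\mathrm E_{\lambda_s}[h^2(P_{xc},\hat P_{xc})]$. The returned action is a function of the seed and the search, so data processing and convexity complete the proof. □

### 3.3 Relationship Between the Bounds

Lemma 3 cannot be obtained by a better analysis of DAgger-MC. Both its training distribution and its execution policy stand in the way.

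**Proposition 5.** *(a) For $\gamma>\frac12$, DAgger-MC can have $\bar\Gamma^{L1}_{mdl}=\bar\Gamma^{L1}_{rgt}=0$, with $\nu$ generated by an optimal policy, and still have $J(\sigma_P)-J(\bar\pi)=\gamma H/4$.*

*(b) For every $\epsilon\in(0,\frac14]$ there is an instance of one-ply planning with $\mathrm{KL}(P_{sa}\|\hat P_{sa})\le6\epsilon^2$ everywhere and $J(\sigma_P)-J(\sigma_{\hat P})=\gamma H\epsilon/4$.*

*Proof.* Let $[r]$ denote an absorbing state with reward $r$. All other rewards are zero.

(a) At the start state, actions 1, 2 and 3 lead to a state $x$, to $[\frac12]$, and to $[\frac14]$ respectively. At $x$, action 1 leads to $[1]$ and the others lead to $[0]$. Let $\pi_r$ always take action 3. Let $\hat P$ err only by sending action 2 at the start to $[0]$, and let $\mathcal M=\{P,\hat P\}$.

The optimal policy begins with action 1, $\sigma_P$ with action 2, and $\sigma_{\hat P}$ with action 3. At the start state, DAgger-MC samples only the actions of $\nu$ and of its current policy. A learner that keeps $\hat P$ therefore has zero error forever.

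(b) At the start state, action 1 leads to $[\frac12]$. Action 2 leads to $[1]$ with probability $\frac34$ and otherwise to $[0]$. The model replaces $\frac34$ by $\frac34-\epsilon$, so the KL divergence is at most $\epsilon^2/((\frac34-\epsilon)(\frac14+\epsilon))\le6\epsilon^2$.

With one rollout per action, the planner picks action 2 exactly when its rollout succeeds. It thus moves probability $\epsilon$ to an action that is worse by $\gamma H/4$. □

## 4 DAgger for Rollout Planners

Lemma 3 suggests Algorithm 2, called DAgger-SO for "second opinion." Each training example takes one episode from $\mu$, of expected length at most $H+l$.

> **Algorithm 2** DAgger-SO
>
> **Require:** a rollout planner, a policy $\pi_r$, an online learner with initial model $\hat P_1$, and integers $N$ and $m$.
>
> For $i=1,\dots,N$:
>
> 1. Let $\pi_i$ be Algorithm 1 with model $\hat P_i$.
> 2. Collect $m$ examples. For each, reset using $\mu$ and obtain a pair $(x,c)$ as follows.
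>    - With probability $\frac12$, run $\pi_i$ to reach $s\sim d_\mu^{\pi_i}$, then splice to reach $(x,c)\sim\lambda_s$.
>    - With probability $\frac14$, run $\pi_i$ to reach $(x,c)\sim D_\mu^{\pi_i}$.
>    - With probability $\frac14$, run $\pi_r$ to reach $(x,c)\sim D_\mu^{\pi_r}$.
>
>    Take action $c$ and record the transition.
> 3. Give the examples to the learner to obtain $\hat P_{i+1}$.
>
> **Return** $\pi_{1:N}$.

Let $\delta_i$ be the distribution (8) at iteration $i$. Let $\ell$ be any of $h^2$, KL divergence, or $L_1$ distance, and define

$$\Gamma_i^\ell(M)=\mathrm E_{\delta_i}[\ell(P_{sa},M_{sa})],\qquad\bar\Gamma^\ell_{mdl}=\inf_{M\in\mathcal M}\frac1N\sum_i\Gamma^\ell_i(M),\qquad\bar\Gamma^\ell_{rgt}=\frac1N\sum_i\Gamma^\ell_i(\hat P_i)-\bar\Gamma^\ell_{mdl}.$$

These are the quantities of Theorem 1, measured on the new training distribution (for KL, assume they are finite). Let $\bar\pi$ be the uniform mixture of $\pi_{1:N}$; the best policy in the sequence does at least as well. Since the planner is rerun at every visit, the sampling errors in $\bar\epsilon_{mc}$ are now read as their expectations $\zeta_i=\mathrm E\|\bar Q_i-\hat Q_i^{\pi_r}\|_\infty$ over the planner's rollouts.

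**Theorem 2.** *DAgger-SO has the following guarantees.*

*(a) For any rollout planner and each of the three losses $\ell$,*

$$J(\sigma_P)-J(\bar\pi)\le H^2\max\{576B,2H\}\,(\bar\Gamma^\ell_{mdl}+\bar\Gamma^\ell_{rgt}).$$

*(b) If the planner is one-ply Monte Carlo with rollout policy $\pi_r$, then in addition, for every policy $\pi$,*

$$J(\pi)-J(\bar\pi)\le\tfrac12\bar\epsilon_{mc}+2\gamma H^2\,(\bar\Gamma^{L1}_{mdl}+\bar\Gamma^{L1}_{rgt}).$$

Part (a) is the main result. Against an arbitrary policy $\pi$, it replaces $\bar\epsilon_{mc}$ by $J(\pi)-J(\sigma_P)$, the loss the planner actually incurs with a perfect model.

Part (b) has no factor of $B$ and can be compared with Theorem 1 term by term. It halves the planning error and divides the model error coefficient by $2Hc^\pi_\nu$. Its proof is Ross and Bagnell's argument with $\pi_r$ as the comparison policy.

*Proof.* For (a), average Lemma 3 over the iterations and apply (4).

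For (b), fix $i$ and let $\sigma=\sigma_{\hat P_i}$. Greedy selection gives $\sigma\hat Q^{\pi_r}\ge\hat V^{\pi_r}-2\zeta_i$ at every state. Equation (7) gives $\pi_i\hat q=\hat v+\frac12\mathrm{Var}(\hat q)\ge\hat v$. Applying (2) in the model twice,

$$\hat J(\pi_i)\ge\hat J(\sigma)\ge\hat J(\pi_r)-2H\zeta_i.$$

Now apply (3) to $\pi_i$ and $\pi_r$. Since $D_\mu^{\pi_i}+D_\mu^{\pi_r}\le4\delta_i$,

$$J(\pi_r)-J(\pi_i)\le2H\zeta_i+2\gamma H^2\,\Gamma_i^{L1}(\hat P_i).$$

Add the first inequality of (6) and average over $i$. □

Theorem 2 is a reduction, and existing learners turn it into a finite-sample guarantee. One of them is Soft-Bayes (Orseau, Lattimore, and Legg 2017) with rate $\frac12$. It starts with uniform weights $\omega_1$ on a finite class and predicts $\hat P_i=\sum_M\omega_i(M)M$. After observing $(s,a,s')$ it sets

$$\omega_{i+1}(M)=\omega_i(M)\,\frac{M_{sa}(s')+\hat P_{i,sa}(s')}{2\hat P_{i,sa}(s')},$$

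leaving the weights unchanged if the denominator is zero.

**Corollary 6.** *Let $m=1$, let $C$ be as in (8), and let $\epsilon^\ell=\inf_{M\in\mathcal M}\mathrm E[\frac1N\sum_i\Gamma_i^\ell(M)]$, with the expectation over training.*

*(a) If the learner's cumulative log loss regret is at most $\mathrm{Reg}_N$ on every data sequence, then*

$$J(\sigma_P)-\mathrm E[J(\bar\pi)]\le C\Big(\epsilon^{KL}+\frac{\mathrm{Reg}_N}{N}\Big).$$

*(b) If $\mathcal M$ is finite and the learner is Soft-Bayes, then*

$$J(\sigma_P)-\mathrm E[J(\bar\pi)]\le C\Big(32\,\epsilon^{h^2}+\frac{6\ln|\mathcal M|}{N}\Big).$$

In particular, when $P\in\mathcal M$ and $B\ge H$, the perfect-model planner is matched to within $\epsilon$ in expectation after $O(BH^2\ln|\mathcal M|/\epsilon)$ episodes. Part (b) needs no bound on density ratios, and $\epsilon^{h^2}\le\epsilon^{L1}$. Its estimation step is an online analogue of the robust Hellinger bounds of Baraud and Birgé (2018).

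*Proof.* (a) Given the past, the expected log loss of a model $M$ on example $i$ exceeds that of $P$ by $\Gamma^{KL}_i(M)$. Take expectations in the regret bound and apply Theorem 2(a).

(b) Fix $M\in\mathcal M$, an iteration, and a pair $(s,a)$, and drop the subscripts. Let

$$f=\frac{M-\hat P}{M+\hat P},\qquad r^2=\sum_{s'}\frac{(M-\hat P)^2}{M+\hat P},\qquad e=h(P,M),$$

with $0/0=0$. Then $|f|\le1$, $Mf=r^2/2$, $M(f^2)\le r^2$, and $h(M,\hat P)\le r$. By (5), $Pf\ge r^2/2-2er-e^2$. Since $2r^2-14er+25e^2\ge0$, it follows that

$$h^2(P,\hat P)\le(e+r)^2\le6\,Pf+32e^2.$$

The inequality $\ln z\ge1-1/z$ gives $f(s')\le\ln(\omega_{i+1}(M)/\omega_i(M))$. So the observed values of $f$ sum to at most $\ln|\mathcal M|$. Take expectations, sum over $i$, and apply Theorem 2(a). □

## 5 Lower Bounds

The factor $B$ in Theorem 2(a) is unavoidable. A planner with a perfect model can be guided by rare events that a very accurate model gets wrong.

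A *sampling agent* knows the states, the actions, $\mu$, $R$ and $\gamma$, and is given a class containing one model $M$. During training it may sample $P$ and $M$ at any pairs it likes, at most $N_0$ times in expectation. It then acts for one episode from $\mu$. Before each decision it may sample $M$ at any pairs, at most $K$ times in expectation given the history. These limits hold whatever $P$ and $M$ are. Its computation and memory are unrestricted. DAgger-SO on the class $\{M\}$ is such an agent, with $K=O(BH)$.

**Theorem 3.** *Fix positive integers $n,l,K,N_0$ and $\alpha\in(0,1]$. Let $B=nl$ and $k=\lceil\log_2(16KH)\rceil$. In each case below there is a rollout planner with budget $B$ such that, for every sampling agent, some $P$ and $M$ satisfy*

$$J(\sigma_P)-\mathrm E[J(\text{agent})]\ge\alpha H/4.$$

*The error of $M$ is at most $\beta$ at every pair. It is zero outside a set of states that an episode enters with probability $\alpha$, whatever the policy.*

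*(i) $H\ge4$ and $\beta=8/(BH)$, with error measured by $h^2$ or $L_1$.*

*(ii) $H\ge16k$, $n$ is a multiple of 3, and $\beta=48k/(BH)$, with error measured by any of the three losses. The planner is one-ply Monte Carlo with three actions.*

Take $\alpha=1$. A guarantee $J(\sigma_P)-J(\bar\pi)\le C'\,\bar\Gamma^{h^2}_{mdl}$ for one-model classes then requires $C'\ge BH^2/32$, whichever training distribution is used. So Theorem 2(a) is optimal up to a constant whenever $B\ge H$. For one-ply planning, case (ii) requires $C'\ge BH^2/(192k)$, which matches up to a logarithm. Letting $\alpha\to0$ shows that the average error in Theorem 2(a) cannot be raised to any higher power.

*Proof.* Both constructions have absorbing states *win* and *lose*, with rewards 1 and 0. They also have $2^kN_0$ *locks*, where lock $z$ has an independent uniform password $x_z\in\{0,1\}^k$. An episode starts at a uniformly chosen lock with probability $\alpha$, and otherwise at *lose*. A *guess* is a transition that submits a full password. In both $P$ and $M$ it leads to *win* if correct and to *lose* otherwise. Unspecified rewards are zero.

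*Construction (i).* At a lock the agent may wait, guess any password, or peek. Peeking leads permanently to a dead end belonging to that lock. Under $P$, each transition into or within the dead end displays $x_z$ in the next state with probability $\epsilon=4/(BH)$. Under $M$ nothing is displayed. The error is at most $2\epsilon=\beta$.

The planner peeks in every rollout. It guesses the password if it has seen it, and otherwise waits. Under $P$ it sees the password with probability $1-(1-\epsilon)^B\ge B\epsilon/2$ per decision. So the time $\tau$ to reach *win* has mean at most $H/2$.

*Construction (ii).* A state of lock $z$ consists of a string $y$ of fewer than $k$ bits and a flag. Initially $y$ is empty and the flag is down. The three actions are to wait, append 0, and append 1. Appending the $k$-th bit is a guess. A state with a raised flag pays $2^{-k}$.

The flag is redrawn at each transition within the lock. Under $M$ it is raised with probability $\epsilon=24k/(BH)$. Under $P$ the same holds when the new string is a prefix of $x_z$, and otherwise the flag is down. All three errors are at most $\max\{2\epsilon,-\ln(1-\epsilon)\}=\beta$, since $\epsilon\le\frac12$.

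The rollout policy always waits, ties favor waiting, and a return counts all $l+1$ states of a rollout. Let $\theta=B\epsilon/3=8k/H\le\frac12$, and suppose that $y$ is a prefix of $x_z$. Under $P$ the wrong bit earns no further reward, so it is never chosen. The right bit earns some further reward with probability at least $1-e^{-\theta}\ge\theta/2$. Independently, waiting earns none with probability at least $1-\theta\ge\frac12$. Each decision therefore makes progress with probability at least $\theta/4$, and again $\mathrm E[\tau]\le4k/\theta=H/2$.

In both constructions, $\gamma^\tau\ge1-\tau/H$ gives $J(\sigma_P)\ge\alpha H/2$.

*The agent's value.* Condition on the episode starting at a lock, and call that lock $z$. It is uniform and independent of training. So training sampled a transition belonging to $z$ with probability at most $2^{-k}$. This event contributes at most $2^{-k}H$ to the value, and flags contribute at most another $2^{-k}H$.

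Now consider a reference run with the same randomness, in which every guess at lock $z$ fails and all other transitions of that lock follow $M$. This run is independent of $x_z$. Its first $t$ decisions involve at most $(K+1)t$ real or simulated guesses in expectation. The probability that one of them is $x_z$ is therefore at most $2Kt\,2^{-k}$.

Suppose that training missed lock $z$ and the true run is at *win* at time $t$. Then the agent never really peeked in (i), and never really appended a wrong bit in (ii). All its real transitions were thus at pairs where $P=M$. So the two runs coincide until the first guess of $x_z$ at lock $z$, which occurs within the first $t$ decisions. This event therefore has probability at most $2Kt\,2^{-k}$.

Since $\sum_t t\gamma^t\le H^2$, the agent's value averaged over passwords is at most

$$\alpha2^{-k}(2H+2KH^2)\le4\alpha KH^22^{-k}\le\alpha H/4.$$

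Some choice of passwords does no better than this average. □

## 6 Discussion and Future Work

The benchmark in Theorem 2(a) is only as good as the planner, and the theorem does not promise near-optimality. This is also what permits a $1/N$ rate without an action gap: a planner with a finite budget does not reliably exploit very small differences in value. By (4), the gain over a first-order $L_1$ bound depends on the kind of error. It is quadratic for small relative errors in transition probabilities, and absent when both the model and the world are deterministic.

The second opinion multiplies planning cost by $O(H)$, and it is open whether a cheaper correction would suffice. The numerical constants have not been optimized, and no experiments are reported. Planners that resume from stored states, such as sparse sampling, are not covered because their searches cannot be spliced in the same way. Finally, the bounds use one-step prediction error, so they do not subsume the hallucinated bounds of Talvitie (2017). Combining the two analyses might extend the perfect-model comparison to classes that contain only self-correcting models.

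## 7 Conclusions

DAgger-MC can remain far behind the perfect-model planner even when its training error is zero. Training on spliced searches and executing with a second opinion closes that gap for every rollout planner, using only resets to the initial distribution. The remaining loss is linear in squared Hellinger error, and when $B\ge H$ no sampling agent can improve its coefficient by more than a constant factor.
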